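\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bE}{\mathbf{E}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bl}{\mathbf{l}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\kn}{\mathrm{kn}}
\newcommand{\com}{\mathrm{com}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\two}{\mathrm{two}}
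\newcommand{\vphi}{\varphi}
\newcommand{\wh}{\widehat}

\title{Rough shapes and the distribution of random shifts:\\
what is lost by estimating the shifts first}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A panel of $J$ symmetric curves, each translated by an unobserved random shift, is sampled with noise at $n$ points. The density of the shifts is usually recovered from preliminary estimates of the shifts. We ask whether this reduction loses information, and whether it matters that the shapes are unknown. For shapes with Fourier coefficients of order $k^{-\nu}$, we find the order of the minimax integrated risk at all resolutions up to that of the sampling grid. Procedures based on the usual shift estimates eventually improve only logarithmically with $J$, whereas the full curves give polynomial rates. These are the rates of an inverse problem of degree $\nu$ with $Jn^{3/2}$ observations if the shapes are known, and of degree $2\nu$ with $Jn^{5/2}$ observations if each curve has its own unknown shape. A common unknown shape leads to a third rate, governed by a percolation threshold for the signs of its Fourier coefficients. That rate is sharp, up to a logarithmic factor in one boundary range.
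\end{abstract}

{\small\noindent
\textbf{Keywords}: Shifted curves, Semiparametric statistics, Inverse problems, Minimax rates, Information percolation.\\
\textbf{Subject Class. MSC-2020}: 62G07, 62G20, 62C20.}

\section{Introduction}

We study how much a panel of translated curves reveals about the law of the translations. The observations are
\begin{equation}\label{model}
Y_{ij}=f^{[j]}(i/n-\theta_j)+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,J.
\end{equation}
The shapes $f^{[j]}$ are even and $1$-periodic, and the $\varepsilon_{ij}$ are independent $\mathcal N(0,1)$ variables. The shifts $\theta_j$ are i.i.d.\ and independent of the noise. The target is their density $\vphi$, which describes how the timing of a pattern varies across a population.

Castillo and Loubes \cite{CL} estimate $\vphi$ in two steps. They compute on each curve the estimator $\wh\theta_j$ of Dalalyan, Golubev and Tsybakov \cite{DGT}, and then smooth the $\wh\theta_j$'s with a kernel. For a density of regularity $\beta$, their bound on the pointwise squared risk is $J^{-2\beta/(2\beta+1)}$ up to $J=(n/\log n)^{(2\beta+1)/(\beta+2)}$, and it stops improving afterwards. Now $\wh\theta_j$ is efficient, and to first order it is as accurate as if $f^{[j]}$ were known. One might therefore expect two things: that all that remains is to remove from the $\wh\theta_j$'s a nearly Gaussian error with variance of order $1/n$, and that knowledge of the shapes has no effect on the rates.

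We show that both expectations fail for shapes of finite smoothness, such as splines. Suppose that the Fourier coefficients of the shapes are of order $k^{-\nu}$. For $J\ge n^{\beta+1/2}$, put
\begin{equation}\label{Ks}
\begin{gathered}
K_0=\sqrt{n\log(eJ/n^{\beta+1/2})},\qquad K_1=(Jn^{3/2})^{\frac1{2\beta+2\nu+1}},\\
K_2=(Jn^{5/2})^{\frac1{2\beta+4\nu+1}},\qquad K_3=(Jn^{5/2})^{\frac1{4\nu}}.
\end{gathered}
\end{equation}
The minimax integrated risk has order $K_\star^{-2\beta}$, as long as $K_\star\le n$, with the following resolutions $K_\star$.
\begin{center}
\begin{tabular}{lll}
\hline
Situation & Resolution & Example of risk\\
\hline
Known shapes & $K_\kn=K_0\vee K_1$ & $n^{-2}$\\
One common unknown shape & $K_\com=K_0\vee(K_1\wedge K_3)$ & $n^{-5/3}$\\
Individual unknown shapes & $K_\ind=K_0\vee K_2$ & $n^{-4/3}$\\
Two-step procedures & $K_\two=K_0$ & $(n\log n)^{-1}$\\
\hline
\end{tabular}
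\end{center}
The last column is for $\beta=1$, $\nu=3$ and $J\asymp n^{15/2}$. In the second line, our bounds may differ by a power of $\log n$ when $K_\com<\sqrt n\log^2n$. Everywhere else they match up to constants.

Two-step estimation of $\vphi$ is also studied in \cite{TIR}, and bias corrections for distributions of estimated individual effects are given in \cite{JW}. The resolution $K_0$ is the one suggested by Gaussian deconvolution, see \cite{Fan} and, for vanishing noise, \cite{DM}. It serves here as a baseline. For a common shape in white noise of fixed level, Bontemps and Gadat \cite{BoG} obtain logarithmic upper and lower bounds for $\vphi$, over Sobolev classes that contain arbitrarily smooth shapes. Most other work is aimed at the shape. Bigot and Gadat \cite{BiG} recover it by deconvolving the mean curve when $\vphi$ is known. Exchanging the roles of $f$ and $\vphi$ in their method leads to the effective sample size $Jn$, which our results show to be suboptimal. Polynomially decaying Fourier coefficients are assumed in \cite{DFZ,ALSS} in order to estimate the shape. In a finite cyclic model at high noise, two moments recover both the signal and the law of the shifts \cite{ABL}. We know of no earlier minimax rate for $\vphi$ that depends on the smoothness of the shapes or on what is known about them.

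Our estimators use a shift estimate only to demodulate the curve. A harmonic of order $k\gg\sqrt n$ is buried in noise and is of no use for locating one curve, but on average over the panel it measures the $k$-th Fourier coefficient of $\vphi$. Knowing $\theta_j$ within $n^{-1/2}$ allows about $\sqrt n$ neighbouring harmonics to be added coherently. This explains the half-integer powers of $n$ in \eqref{Ks}. The lower bounds rest on a single inequality for the information in one curve. It is a localized form of the moment expansions used for Gaussian mixtures, for instance in \cite{BNR}. For a common shape, we combine it with the information-percolation method of \cite{AB,PW}.

Section \ref{scoef} constructs estimators of the Fourier coefficients of $\vphi$. Section \ref{srates} states and proves the minimax rates. The lemmas of both sections are proved in Section \ref{sapp}.

\section{Semiparametric estimation of the Fourier coefficients}\label{scoef}

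We write $e_k(t)=e^{2\pi\ii kt}$, $\vphi_k=\int e_k\vphi$ and $\|\vphi\|_\beta^2=\sum_{k\in\mathbb Z}|k|^{2\beta}|\vphi_k|^2$. The index $j$ is omitted when a single curve is discussed, and $\Av[\cdot]$ denotes an average over curves. A complex Gaussian variable is called standard if its real and imaginary parts are independent $\mathcal N(0,1)$.

\subsection{The discrete translation model with rough shapes}

\paragraph{Working assumptions.}
\begin{itemize}
\item[(A1)] The density belongs to the set $\cS$ of densities supported in $\Theta=[-\tau_0,\tau_0]$ with $\|\vphi\|_\beta\le L$. Here $0<\tau_0<1/4$, and $L$ is large enough that some even $C^\infty$ density $\psi$, supported in the interior of $\Theta$, has $\|\psi\|_\beta<L$.
\item[(A2)] The shapes belong to the set $\cF$, assumed nonempty, of functions $f(t)=\sqrt2\sum_{k\ge1}f_k\cos(2\pi kt)$ such that
\[
|f_1|\ge b,\qquad |f_k|\le Bk^{-\nu},\qquad \max_{k\le l<k+m_0}|f_l|\ge bk^{-\nu}\quad(k\ge1),
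\]
for fixed $b,B>0$ and a fixed integer $m_0$.
\item[(A3)] We have $\nu>3/2$, $1/2<\beta\le2\nu$, and $J\le n^\gamma$ for some fixed, arbitrary $\gamma$.
\end{itemize}
These assumptions are in force throughout. The positive constants $c,C$, and those implicit in $\asymp$, depend only on the fixed quantities above, and $n$ exceeds a constant of the same kind.

The condition $\nu>3/2$ makes the Fisher information for a shift finite. For $\nu>3$, the set $\cF$ is contained in a class of the type used in \cite{CL}. For suitable $b,B,m_0$, it contains any given even, centered, periodic spline with $f_1\neq0$ whose first discontinuous derivative has order $\nu-1$. Indeed $k^\nu f_k$ is then a nonzero finite exponential sum, up to $O(1/k)$.

For $1\le k<n/2$, the empirical harmonics of a curve are
\begin{equation}\label{Z}
Z_k=\frac{\sqrt2}{n}\sum_{i=1}^nY_i\,e_k(i/n)=\big(f_k+r_k(\theta)\big)e_k(\theta)+\frac{\zeta_k}{\sqrt n},
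\qquad r_k=\sum_{q\ne0}f_{|k+qn|}\,e_{qn}.
\end{equation}
The $\zeta_k$ are independent standard complex Gaussian variables. The aliasing term $r_k$ is $1/n$-periodic, has integral zero over a period, and satisfies $\|r_k\|_\infty\le Cn^{-\nu}$.

\paragraph{Construction of the estimators.}
We start from a complex-valued estimate of the shift, designed so that its exponentials are almost unbiased. The use of complex noise for such a purpose goes back to Stefanski \cite{St}. For each curve, draw an independent standard complex Gaussian $\zeta_0$ and put
\[
Z^\pm=Z_1\pm\frac{\zeta_0}{\sqrt n},\qquad
\vartheta=\frac1{4\pi\ii}\operatorname{Log}\big(Z^+/\,\overline{Z^-}\big),
\]
with the principal logarithm. Reset $\vartheta$ to $0$ if $|\operatorname{Im}\vartheta|>1$. By Jensen's inequality, the randomization can be averaged out of the final estimator without increasing its risk. At low frequencies we use
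\[
\wh\vphi^{\,0}_m=\Av[e_m(\vartheta)].
\]

For high frequencies, fix a small constant $\kappa\in(0,1/4]$. For integers $w\le m\le\kappa n$, where $w=\lfloor\kappa\sqrt n/2\rfloor$, let
\[
I_m=\{m,\dots,m+w-1\},\qquad s_m=\sqrt w\,m^{-\nu},\qquad v_m=f_{I_m}/\|f_{I_m}\|.
\]
Here $f_I$ is the sequence $(f_k\mathbf 1_{k\in I})_k$, with its Euclidean norm. By (A2) and $\nu>3/2$, for large $n$,
\begin{equation}\label{window}
c_*s_m\le\|f_{I_m}\|\le Bs_m,\qquad s_m^2\le1/n,\qquad\text{where } c_*=b\,2^{-\nu}(2m_0)^{-1/2}.
\end{equation}
Let now $m$ be even with $2w\le m\le\kappa n$, and let $v=(v(k))_k$ be a real unit vector supported on $I_m$. On each curve, compute
\begin{align*}
T_m(v)&=\sum_{k\in I_m}v(k)Z_k\,e_{m-k}(\vartheta),&
D_m(v)&=T_m(v)\sum_{k\in I_m}v(k)\overline{Z_k}\,e_{k-m}(\vartheta)-\frac2n,\\
Q_m&=\sum_{k\in I_{m/2}}Z_k^2\,e_{m-2k}(\vartheta),&
P_m&=\sum_{k\in I_{m/2}}\Big(|Z_k|^2-\frac2n\Big).
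\end{align*}
For known shapes and for individual unknown shapes we set, respectively,
\[
\wh\vphi^{\,\kn}_m=\Av\Big[\frac{T_m(v_m)}{\|f_{I_m}\|}\Big],\qquad
\wh\vphi^{\,\ind}_m=\frac{\Av[Q_m]}{\Av[P_m]\vee c_*^2s_m^2}.
\]

For a common unknown shape, the directions $v_m$ are learnt from the first $\lfloor J/2\rfloor$ curves. On these, form $U_k=Z_ke_{-k}(\re\vartheta)$. For every integer $m\in[w,\kappa n]$, let $\wh v_m$ be a leading unit eigenvector of the $w\times w$ matrix $\re\Av[U_{I_m}U_{I_m}^*]$, viewed as a sequence supported on $I_m$. Choose the signs successively so that
\[
\langle\wh v_w,\re\Av[U_{I_w}]\rangle\ge0,\qquad\langle\wh v_{m+1},\wh v_m\rangle\ge0.
\]
Overlapping blocks are synchronized in a related way in phase retrieval \cite{IPSV}. Averaging over the remaining curves, let $\wh\vphi^{\,\com}_m$ be the projection on the unit disc of
\[
\Av[T_m(\wh v_m)]\Big/\Big(\re\Av[D_m(\wh v_m)]\vee\tfrac14c_*^2s_m^2\Big)^{1/2}.
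\]

\subsection{Behavior of the estimators}

All statements are uniform over $\cS$ and $\cF$.

\begin{lem}[Complex shift estimate]\label{lpilot}
There is an odd $1/n$-periodic real function $u$, depending on $f$, with $\|u\|_\infty\le Cn^{-\nu}$, such that for $\theta\in\Theta$ and integers $|l|\le n^{3/4}$,
\[
\big|\bE[e_l(\vartheta)\,|\,\theta]-e_l(\theta+u(\theta))\big|\le Ce^{-cn},\qquad
\bE\big[|e_l(\vartheta)|^4\,\big|\,\theta\big]\le Ce^{C_0l^2/n}.
\]
Moreover $\bE[\,|\vartheta-\theta|\,|\,\theta]\le Cn^{-1/2}$.
\end{lem}

\begin{lem}[Directions of a common shape]\label{ldir}
Assume that the shape is common, that $J\ge n$ and that $K_3\ge\sqrt n$. If $\kappa$ is small enough, then with probability at least $1-e^{-c\sqrt n}$ we have $\|\wh v_m-v_m\|\le1/10$ for all $w\le m\le\kappa(K_3\wedge n)$.
\end{lem}

From now on, $\kappa$ is fixed so that Lemma \ref{ldir} holds and $C_0\kappa^2\le1/2$.

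\begin{lem}[Risk for one coefficient]\label{lcoef}
There are numbers $\rho_m$, depending on $\vphi$, with $\sum_{1\le m\le n/4}\rho_m^2\le Cn^{-2\beta}$, such that
\[
\bE|\wh\vphi^{\,0}_m-\vphi_m|^2\le C\big(\rho_m^2+e^{C_0m^2/n}/J\big)\qquad(1\le m\le n^{3/4}),
\]
and, for even $m\in[2w,\kappa n]$,
\[
\bE|\wh\vphi^{\,\kn}_m-\vphi_m|^2\le C\Big(\rho_m^2+\frac{m^{2\nu}}{Jn^{3/2}}\Big),\qquad
\bE|\wh\vphi^{\,\ind}_m-\vphi_m|^2\le C\Big(\rho_m^2+\frac{m^{4\nu}}{Jn^{5/2}}\Big).
\]
If in addition $m\le\kappa K_3$ and the assumptions of Lemma \ref{ldir} hold, then
\[
\bE|\wh\vphi^{\,\com}_m-\vphi_m|^2\le C\Big(\rho_m^2+\frac{m^{2\nu}}{Jn^{3/2}}+|\vphi_m|^2\frac{m^{4\nu}}{Jn^{3}}\Big).
\]
\end{lem}

\section{Nonparametric estimation of the density}\label{srates}

\subsection{Rates of convergence}

The minimax risk in model \eqref{model} is
\[
\cR_\ind=\inf_{\wh\vphi}\ \sup_{\vphi\in\cS}\ \sup_{f^{[1]},\dots,f^{[J]}\in\cF}\ \bE\int_\Theta(\wh\vphi-\vphi)^2 .
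\]
We define $\cR_\com$ by restricting the supremum to $f^{[1]}=\dots=f^{[J]}$, and $\cR_\kn$ by allowing $\wh\vphi$ to depend on the shapes. Finally, $\cR_\two$ is obtained by restricting the infimum to functions of the harmonics $Z_{kj}$ with $1\le k\le\sqrt n$ and $j\le J$.

This last class contains every function of the shift estimates of \cite{CL} whose filter has length at most $\sqrt n$. The projection and Pinsker filters allowed by condition (C3) of that paper have length $O(n^{1/5})$. So the class covers any smoothing, bias correction or deconvolution of the resulting estimates.

\begin{thm}[Known shapes, individual shapes, two-step procedures]\label{tmain}
\leavevmode
\begin{itemize}
\item[(i)] If $J\le n^{\beta+1/2}$, the four risks are of order $J^{-2\beta/(2\beta+1)}$.
\item[(ii)] If $J\ge n^{\beta+1/2}$, then $\cR_\two\asymp K_0^{-2\beta}$, and
\begin{align*}
\cR_\kn&\asymp K_0^{-2\beta}\wedge(Jn^{3/2})^{-\frac{2\beta}{2\beta+2\nu+1}}&&\text{if }K_\kn\le n,\\
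\cR_\ind&\asymp K_0^{-2\beta}\wedge(Jn^{5/2})^{-\frac{2\beta}{2\beta+4\nu+1}}&&\text{if }K_\ind\le n.
\end{align*}
\end{itemize}
\end{thm}

\begin{thm}[Common unknown shape]\label{tcom}
Let $J\ge n^{\beta+1/2}$ and $K_\com\le n$. Then $\cR_\com\le CK_\com^{-2\beta}$. If $K_1\le K_3$ or $K_\com\ge\sqrt n\log^2n$, then also $\cR_\com\ge cK_\com^{-2\beta}$. In the remaining case, $c(n\log^4n)^{-\beta}\le\cR_\com\le Cn^{-\beta}$.
\end{thm}

Up to logarithms, two-step procedures become suboptimal at $J=n^{\beta+\nu-1}$ for known shapes and at $J=n^{\beta+2\nu-2}$ for individual shapes. Not knowing the individual shapes costs nothing to first order for each $\theta_j$, yet it doubles the degree of ill-posedness for $\vphi$.

A common shape behaves differently. One has $K_1\le K_3$ if and only if $K_1^{2\nu-2\beta-1}\le n$. Hence, if $\beta\ge\nu-1$, not knowing the common shape costs nothing in the whole range $K_1\le n$. If $\beta<\nu-1$, the rate $(Jn^{5/2})^{-\beta/(2\nu)}$ eventually takes over.

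\begin{rem}
The lower bounds are not caused by exceptional shapes. We prove them for every given $f\in\cF$. For $\cR_\kn$ and $\cR_\two$, all shapes equal $f$ and are known. For $\cR_\ind$ and $\cR_\com$, the moduli $|f_k|$ are known and only the signs are unknown.
\end{rem}

\begin{rem}
The remaining case of Theorem \ref{tcom} requires $K_3^{2\nu-2\beta-1}>n$ and $K_3<\sqrt n\log^2n$, so it is empty when $\beta>\nu-3/2$. We have not determined the logarithmic factor in that case. Resolutions finer than the sampling grid are not treated, and our estimators use $\beta$ and the constants of (A2).
\end{rem}

\begin{proof}[Proof of the upper bounds in Theorems \ref{tmain} and \ref{tcom}]
Since $\vphi$ vanishes outside $[-1/4,1/4]$, it equals $2\sum_{m\text{ even}}\vphi_me_{-m}$ on that interval. Put $\wh\vphi=2+4\re\sum\wh\vphi_me_{-m}$, where the sum is over even $m\in[2,M]$. With the same range of summation, Parseval's identity gives
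\[
\int_\Theta(\wh\vphi-\vphi)^2\le4\sum|\wh\vphi_m-\vphi_m|^2+2L^2M^{-2\beta}.
\]
We always take $M\le n$, so the terms $\rho_m^2$ of Lemma \ref{lcoef} contribute at most $CM^{-2\beta}$.

In case (i), take $M=J^{1/(2\beta+1)}\le\sqrt n$ and $\wh\vphi_m=\wh\vphi_m^{\,0}$. The risk is at most $C(M/J+M^{-2\beta})$.

Otherwise take $M=\kappa K_\star$. Use $\wh\vphi^{\,0}_m$ for $m\le\kappa K_0$ and $\wh\vphi_m^{\,\star}$ for $\kappa K_0<m\le M$, noting that $\kappa K_0\ge2w$. With $x=J/n^{\beta+1/2}\ge1$, the first range contributes at most
\[
CK_0(ex)^{1/2}/J\le Cn^{-\beta}x^{-1/2}\log^{1/2}(ex)\le CK_0^{-2\beta}.
\]
This proves the bound when $K_\star=K_0$. In particular it proves the bound for $\cR_\two$, since $\wh\vphi^{\,0}_m$ uses only the first harmonic.

Suppose now that $K_\star>K_0$. Then $K_\star\le K_1$; for $\star=\ind$ this holds because $K_2\ge\sqrt n$ implies $K_2\le K_1$. In this case we switch estimators at $2w$ instead of $\kappa K_0$. The frequencies $m\le2w$ contribute at most
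\[
C\sqrt n/J=Cn^2K_1^{-2\nu-1}K_1^{-2\beta}\le CK_1^{-2\beta}\le CK_\star^{-2\beta},
\]
because $K_1\ge\sqrt n$ and $2\nu+1>4$. For $\star=\kn$, the frequencies $2w<m\le M$ contribute $CM^{2\nu+1}/(Jn^{3/2})\le CM^{-2\beta}$. For $\star=\ind$, they contribute $CM^{4\nu+1}/(Jn^{5/2})\le CM^{-2\beta}$. For $\star=\com$, we have $\sqrt n\le K_\com=K_1\wedge K_3$, so the last bound of Lemma \ref{lcoef} applies. It gives the same term as for known shapes, plus at most $CL^2M^{4\nu-2\beta}/(Jn^3)\le CM^{-2\beta}$.
\end{proof}

\subsection{The information in one curve}

Assume $J\ge n$ and fix a shape $f$. The only property of $f$ used from here on in this section is $|f_l|\le Bl^{-\nu}$. For signs $\sigma=(\sigma_l)$, let $f^\sigma$ be the shape with coefficients $\sigma_lf_l$. If $f\in\cF$, then $f^\sigma\in\cF$.

We pass to a more informative experiment, which has no aliasing and no boundary. Choose an integer $\bar N\ge n^2$ so large that $\sqrt{nJ}\sum_{l>\bar N}Bl^{-\nu}\le1/n$. Put
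\[
a_l=2\lceil l/n\rceil\sqrt n\,f_l,\qquad g(t)=c_n\sqrt n\exp(-\Lambda n\sin^2\pi t).
\]
The constant $\Lambda$ is fixed in Lemma \ref{linfo}, and $c_n\asymp1$ makes $g$ a density on $\mathbb R/\mathbb Z$. Call $h$ \emph{admissible} if it is an odd real trigonometric polynomial with $\|h\|_\beta\le c_1$, where $c_1$ is a small constant. Since $\beta>1/2$, we may assume that this implies $|h|\le1/2$. Let $\bW_{h,\sigma}$ be the law of the pair $(\tau,X)$ generated on the circle by
\[
\theta\sim1+h,\qquad\tau-\theta\sim g,\qquad X_l=\sigma_la_le_l(\theta)+\zeta_l\quad(1\le l\le\bar N).
\]
Here $\theta$, $\tau-\theta$ and the standard complex Gaussian variables $\zeta_l$ are independent.

\begin{lem}[Reduction]\label{lred}
There is an even density $\tilde\psi$, converging uniformly to $\psi$ as $n\to\infty$, such that $\tilde\psi(1+h)\in\cS$ for all admissible $h$. Let $J'=\lceil2\|\psi\|_\infty J\rceil$. A randomization that does not depend on $(h,\sigma)$ turns $J'$ independent draws from $\bW_{h,\sigma}$ into the panel \eqref{model} with density $\tilde\psi(1+h)$ and shape $f^\sigma$, up to a uniform $o(1)$ in total variation. The same holds if the signs are drawn afresh, from a fixed law, for each draw and each curve.
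\end{lem}

Put $N_0=\sqrt n/\log n$. We always take $\sigma_l=1$ for $l\le N_0$ and for $l>\bar N$. A \emph{letter} is an integer $l$ with $N_0<|l|\le\bar N$. It has weight $\alpha_l=\frac32a_{|l|}^2$ and sign $\sigma_{|l|}$. For a \emph{word} $\bl=(l_1,\dots,l_r)$ of length $r\ge0$ and an integer $k$, set
\[
\pi_\bl=\frac{\alpha_{l_1}\cdots\alpha_{l_r}}{r!},\qquad
\sigma_\bl=\sigma_{|l_1|}\cdots\sigma_{|l_r|},\qquad
\fr(k,\bl)=k+l_1+\dots+l_r .
\]
We call $\fr(k,\bl)$ the \emph{frequency} of the pair $(k,\bl)$. For a prior $\sP$ on $(h,\sigma)$, let $\sP\bW$ be the corresponding mixture of the laws $\bW_{h,\sigma}$. We write $\chi^2(P,Q)=\int(dP-dQ)^2/dQ$.

\begin{lem}[Information inequality]\label{linfo}
For a suitable constant $\Lambda$, there are numbers $\varsigma_k\ge0$, $k\in\mathbb Z$, with
\begin{equation}\label{tail}
\sum_{|k|\ge t}\varsigma_k\le C\sqrt n\,\exp\{-c\,(t^2/n\wedge\log^2n)\}\qquad(t\ge0),
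\end{equation}
such that, for all finitely supported priors $\sP$ and $\sQ$,
\begin{equation}\label{master}
\chi^2(\sP\bW,\sQ\bW)\le C_1\sum_{k,\bl}\varsigma_k\pi_\bl
\Big|(\bE_\sP-\bE_\sQ)\Big[\sigma_\bl\int_0^1(1+h)\,e_{\fr(k,\bl)}\Big]\Big|^2 .
\end{equation}
\end{lem}

Let $\Pi$ be the measure giving mass $\varsigma_k\pi_\bl$ to the pair $(k,\bl)$. We use three facts about it. First, $\alpha_l\le Cn(1+|l|/n)^2|l|^{-2\nu}$ and $\nu>3/2$. Hence, for $N_0\le t\le n$ and $A\ge1$,
\begin{equation}\label{alpha}
\delta(t):=\sum_{|l|>t}\alpha_l\le Cnt^{1-2\nu},\qquad
\bar\alpha(At):=\max_{|l|>At}\alpha_l\le CA^{-1}nt^{-2\nu}.
\end{equation}
Second, $\delta(N_0)\le n^{-c}$. So $\Pi$ has total mass at most $C\sqrt n$, and there is a constant integer $R\ge1$ such that
\begin{equation}\label{long}
\Pi(\text{length of }\bl>R)\le n^{-\gamma-1}.
\end{equation}
Third, for $F\ge0$, if $\bl'$ denotes the word $\bl$ with the positions $i_1,\dots,i_p$ removed, then
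\begin{equation}\label{count}
\sum_\bl\pi_\bl\sum_{i_1,\dots,i_p\text{ distinct}}F(l_{i_1},\dots,l_{i_p};\bl')
=\sum_{x_1,\dots,x_p}\alpha_{x_1}\cdots\alpha_{x_p}\sum_\bl\pi_\bl\,F(x_1,\dots,x_p;\bl).
\end{equation}
Thus each letter required to exceed $t$ in modulus costs a factor $\delta(t)$. If the frequency is prescribed, one such letter is determined by the rest of the pair and costs only $\bar\alpha(t)$.

\begin{proof}[Proof of the lower bounds in Theorem \ref{tmain}]
We begin with (ii). Let $N=K_\star\in[\sqrt n,n]$ and $K=AN$, where $A\ge2R$ is a large constant. Until $A$ is fixed, the other constants do not depend on it. Fix an integer $q_0$ such that $\psi\wedge\tilde\psi\ge c$ on an interval of length $1/q_0$. Let $\cK$ be the set of multiples of $q_0$ in $(K,2K]$, and put
\[
h_\omega(\theta)=\eta\sum_{m\in\cK}\omega_m\sin(2\pi m\theta),\qquad
\omega\in\{-1,1\}^{\cK},\qquad\eta=c_2K^{-\beta-1/2}.
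\]
These functions are admissible if $c_2$ is small. The sines are orthogonal on the chosen interval, so $\int\tilde\psi^2(h_\omega-h_{\omega'})^2\ge c\eta^2\#\{m:\omega_m\ne\omega'_m\}$. By Assouad's argument \cite[Section 2.7]{Ts}, the risk is at least $c\eta^2\sum_{m\in\cK}(1-t_m)$. Here $t_m$ is the largest total variation distance between two panels whose parameters differ only in $\omega_m$. It therefore suffices to show that $t_m\le1/2$ for half of the $m\in\cK$.

For $\star\in\{\kn,\two\}$, all signs are $1$. For $\star=\ind$, the $\sigma_l$ with $N_0<l\le\bar N$ are independent uniform signs, drawn afresh for each curve. By \eqref{master}, changing $\omega_m$ moves the law of one draw by at most $C_1\eta^2\cI_m$ in $\chi^2$, where
\[
\cI_m=\sum_{\fr(k,\bl)=\pm m}\varsigma_k\pi_\bl\,(\bE\sigma_\bl)^2 .
\]
Pinsker's inequality and Lemma \ref{lred} give $t_m\le C(J\eta^2\cI_m)^{1/2}+o(1)$. By Markov's inequality, it remains to make
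\begin{equation}\label{goal}
JK^{-2\beta-2}\sum_{m\in\cK}\cI_m
\end{equation}
smaller than a given constant.

Words longer than $R$ contribute $o(1)$ to \eqref{goal}, by \eqref{long}. Let $x=J/n^{\beta+1/2}$. By \eqref{tail} and $K\ge AK_0$, the pairs with $|k|\ge K/2$ contribute at most
\[
CA^{-2\beta-2}x\big\{(ex)^{-cA^2}+e^{-c\log^2n}\big\}\le CA^{-2\beta-2}
\]
for large $A$. Let $\cI^*$ be the contribution of the other pairs to $\sum_m\cI_m$. They satisfy $r\le R$ and $K/2<|l_1+\dots+l_r|<3K$. In particular they contain a letter of modulus larger than $K/(2R)\ge N$.
\begin{itemize}
\item For known shapes, \eqref{count} gives $\cI^*\le C\sqrt n\,\delta(N)\le Cn^{3/2}N^{1-2\nu}$. Since $N\ge K_1$, the contribution to \eqref{goal} is at most $CA^{-2\beta-2}$.
\item For individual shapes, $\bE\sigma_\bl\neq0$ forces a second letter with the same modulus. So $\cI^*\le C\sqrt n\,\delta(N)\bar\alpha(N)\le Cn^{5/2}N^{1-4\nu}$. Since $N\ge K_2$, the contribution is again at most $CA^{-2\beta-2}$.
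\item For two-step procedures, we first set to zero every $f_l$ with $\operatorname{dist}(l,n\mathbb Z)>\sqrt n$. By \eqref{Z}, this does not change the law of the available harmonics. For the new shape, a word of positive weight and length at most $R$ has its sum within $R\sqrt n\le K/2$ of $n\mathbb Z$. Since $K=o(n)$, we get $\cI^*=0$.
\end{itemize}
Taking $A$ large proves (ii).

For (i), use the densities $\psi(1+h_\omega)$ with $K=AJ^{1/(2\beta+1)}$, and reveal $f$ and the shifts. These densities are in $\cS$ for small $c_2$. Neighbouring ones are at $\chi^2$ distance at most $C\eta^2$, and $J\eta^2\le CA^{-2\beta-1}$. The same argument applies.
\end{proof}

\subsection{Case of a common shape}

The mean curve reveals only the products $f_m\vphi_m$, so the sign of $f_m$ has to be found elsewhere. Lemma \ref{ldir} carries signs upwards from low frequencies until a multiple of $K_3$. We show that, when $K_3<K_1$, no procedure carries them further.

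\begin{proof}[Proof of the lower bounds in Theorem \ref{tcom}]
If $K_1\le K_3$, then $K_\com=K_\kn$ and the bound for one known shape applies. Suppose next that $K_3<K_1$ and $K_\com\ge\sqrt n\log^2n$. Then $N:=K_\com=K_3$, and
\begin{equation}\label{regime}
Jn^{5/2}=N^{4\nu},\qquad nN^{1-2\nu}\le N^{-2\beta}.
\end{equation}
The second relation restates $N\le K_1$.

For a large constant $A$, put $K=\lceil2AN\rceil$ and $\eta=c_2K^{-\beta}$, and let $h(\theta)=\omega\eta\sin(2\pi K\theta)$. Let $\omega$ and the $\sigma_l$ with $AN<l\le\bar N$ be independent uniform signs, shared by all curves. The other signs are $1$. We prove that the mutual information between $\omega$ and $J'$ draws from $\bW_{h,\sigma}$ tends to zero. By Pinsker's inequality and Lemma \ref{lred}, the laws of the panel given $\omega=1$ and given $\omega=-1$ are then at distance $o(1)$. The two densities are at squared distance at least $c\eta^2$, so $\cR_\com\ge cN^{-2\beta}$ follows.

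\medskip\noindent\emph{Step 1. Comparison with an erasure channel.}
Define a channel $\bV$ with input $(\omega,\sigma)$. It selects at most one pair $(k,\bl)$, independently of the input, as follows.
\begin{itemize}
\item[I.] Each pair of frequency $0$ having a letter of modulus larger than $AN$ is selected with probability $C_1\varsigma_k\pi_\bl$. The output is the pair together with $\sigma_\bl$.
\item[II.] Each pair of frequency $\pm K$ is selected with probability $C_1\eta^2\varsigma_k\pi_\bl$. The output is the pair together with $\omega\sigma_\bl$.
\end{itemize}
Otherwise the output is blank. By \eqref{alpha} and \eqref{regime}, these probabilities add up to at most $C\sqrt n(\delta(N)+\eta^2)\le C\sqrt nN^{-2\beta}<1$.

The $\chi^2$ distance between two laws on $\{-1,1\}$ is at least the squared difference of their means. Hence \eqref{master} gives $\chi^2(\sP\bW,\sQ\bW)\le\chi^2(\sP\bV,\sQ\bV)$ for all laws $\sP,\sQ$ of the input. This is the criterion of \cite{MP} for $\bV$ to be less noisy than $\bW$. We recall why it suffices. The identity
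\[
\mathrm{KL}(P,Q)=\int_0^1\chi^2\big(P,(1-t)P+tQ\big)\,\frac{dt}t
\]
transfers the inequality to Kullback--Leibler divergences. So, whatever the law of $(\omega,\sigma)$, one output of $\bV$ has at least as much mutual information with $\omega$ as one output of $\bW$. Apply this conditionally on the other $J'-1$ outputs and use the chain rule. The $J'$ draws from $\bW$ can then be replaced, one at a time, by draws from $\bV$, without decreasing the information on $\omega$.

\medskip\noindent\emph{Step 2. The outputs form a graph.}
Put $N_-=N/\log n\ge\sqrt n\log n$, and call a letter \emph{big} if its modulus exceeds $N_-$. Among $J'$ draws from $\bV$, the expected number of selected pairs with $|k|>N_-$ or $r>R$ tends to zero, by \eqref{tail} and \eqref{long}. By \eqref{alpha}, \eqref{count} and \eqref{regime}, the expected number of pairs of type I with at least three big letters is at most
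\[
CJ\sqrt n\,\bar\alpha(N_-)\delta(N_-)^2\le CnN^{2-2\nu}\log^{6\nu}n\le CN^{1-2\beta}\log^{6\nu}n .
\]
The expected number of pairs of type II with at least two big letters is at most
\[
CJ\eta^2\sqrt n\,\bar\alpha(N_-)\delta(N_-)\le CN^{1-2\beta}\log^{4\nu}n .
\]
Both bounds tend to zero because $\beta>1/2$. Call a pair \emph{regular} if it is of none of these kinds. With probability $1-o(1)$, all selected pairs are regular.

In a regular pair, $k$ and the letters that are not big add up to at most $\ell:=(R+1)N_-$ in modulus, and $\ell<N$ for large $n$. Those letters have sign $1$. A regular pair of type II therefore has exactly one big letter, and reveals $\omega\sigma_l$ for some $l\in\cU_0:=[K-\ell,K+\ell]\cap\mathbb Z$. A regular pair of type I has exactly two big letters, and reveals $\sigma_l\sigma_{l'}$ for positive integers $l,l'$ with $|l-l'|\le\ell$. In that case we draw an edge between $l$ and $l'$.

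Let $\cU$ be the union of the connected components that meet $\cU_0$. It depends only on the selected pairs. Suppose that all these pairs are regular and that $\cU\subset(AN,\infty)$. Reversing $\omega$ and all the $\sigma_l$ with $l\in\cU$ then preserves the prior and every revealed value. So $\omega$ is uniform given the outputs.

\medskip\noindent\emph{Step 3. The graph does not percolate.}
Let $p=\lceil2\log n\rceil$ and take $A>3(R+1)$, so that $K-(p+1)\ell>AN$. If $\cU\not\subset(AN,\infty)$, there is a self-avoiding path of $p$ edges that starts in $\cU_0$ and stays above $AN$. Let $p_{ll'}$ be the probability that one draw produces the edge $\{l,l'\}$. For $l>AN$, \eqref{alpha}, \eqref{count} and \eqref{regime} give
\[
\sum_{l'>AN}J'p_{ll'}\le CJ\sqrt n\,\bar\alpha(AN)^2\le CA^{-2},
\]
with $C$ independent of $A$. Choose $A$ so that this is at most $1/e$. Distinct edges come from distinct draws, so a given path is present with probability at most the product of the $J'p_{ll'}$ along it. The probability that some such path is present is thus at most $(2\ell+1)e^{-p}=o(1)$. The information on $\omega$ therefore tends to zero, as required.

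\medskip
In the remaining case of the theorem, increase $J$ to the smallest integer for which $K_1\wedge K_3\ge\sqrt n\log^2n$. This integer is polynomial in $n$, and $\cR_\com$ is nonincreasing in $J$. The bounds already proved give $\cR_\com\ge c(n\log^4n)^{-\beta}$.
\end{proof}

\section{Appendix}\label{sapp}

\begin{proof}[Proof of Lemma \ref{lpilot}]
Put $u=(2\pi)^{-1}\operatorname{Arg}(1+r_1/f_1)$. This function is $1/n$-periodic and bounded by $Cn^{-\nu}$. It is odd because $r_1(-\theta)=\overline{r_1(\theta)}$.

We work given $\theta$. Then $Z^+$ and $Z^-$ are independent circular Gaussian variables with variance of order $1/n$ and mean $z=(f_1+r_1(\theta))e_1(\theta)$. We have $b/2\le|z|\le2B$ and $z/\bar z=e^{4\pi\ii(\theta+u(\theta))}$. As $\tau_0<1/4$, the angle $4\pi(\theta+u(\theta))$ stays in a compact subinterval of $(-\pi,\pi)$. Hence there is a constant $r_0>0$ such that
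\[
H(z',z'')=\frac1{4\pi\ii}\operatorname{Log}\frac{z+z'}{\bar z+z''}
\]
is holomorphic and $C$-Lipschitz, with $|\operatorname{Im}H|\le1$, for $|z'|,|z''|\le r_0$. Moreover $H(0,0)=\theta+u(\theta)$.

On the event $\mathcal A=\{|Z^+-z|\le r_0,\ |Z^--z|\le r_0\}$ we have $\vartheta=H(Z^+-z,\overline{Z^--z})$. The mean value property in each variable gives
\[
\bE[e_l(\vartheta)\mathbf 1_{\mathcal A}]=\bP(\mathcal A)\,e_l(\theta+u(\theta)).
\]
On $\mathcal A$ we also have $|\vartheta-\theta-u(\theta)|\le C(|Z^+-z|+|Z^--z|)$, which yields the two moment bounds there. Finally, $\bP(\mathcal A^c)\le2e^{-cn}$, while $|\vartheta|\le2$ and $|e_l(\vartheta)|\le e^{2\pi n^{3/4}}$ always hold.
\end{proof}

\begin{proof}[Proof of Lemma \ref{ldir}]
In this proof the constants $C$ do not depend on $\kappa$, and averages are over $J_1=\lfloor J/2\rfloor$ curves. Put $\Delta=\theta-\re\vartheta$. For $k\ge2$,
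\[
U_k=S_k+n^{-1/2}\zeta'_k,\qquad S_k=(f_k+r_k(\theta))e_k(\Delta),
\]
where the $\zeta'_k$ are i.i.d.\ standard and independent of $(\theta,\vartheta)$. Let $\xi=1\wedge w|\Delta|$. Lemma \ref{lpilot} gives $\bE\xi\le C\kappa$. By Hoeffding's inequality, $\Av[\xi]\le C\kappa$ outside an event of probability $e^{-2\kappa^2J_1}$.

Let $I=I_m$. Since $(m/n)^\nu\le\kappa$, we have $\|S_I\|\le Cs_m$ and $\|e_{-m}(\Delta)S_I-f_I\|\le Cs_m(\xi+\kappa)$. Therefore, in operator norm,
\[
\|\Av[S_IS_I^*]-f_If_I^{\top}\|\le C\kappa s_m^2 .
\]
A $w\times q$ matrix $G$ of independent standard complex Gaussian entries, with $q\ge w$, satisfies $\|GG^*/q-2\,\mathrm{Id}\|\le C\sqrt{w/q}$ with probability at least $1-Ce^{-w}$ \cite[Theorem 4.6.1]{Ve}. We use this with $q=J_1$. We also use it with $q=w$, conditionally on the $w\times J_1$ matrix with columns $S_I$, after a singular value decomposition of that matrix. This gives
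\[
\|\Av[\zeta'_I{\zeta'_I}^*]-2\,\mathrm{Id}\|\le C\sqrt{w/J},\qquad
\|\Av[S_I{\zeta'_I}^*]\|\le Cs_m\sqrt{w/J}
\]
for all $m$ simultaneously, with probability at least $1-Cne^{-w}$. Using $s_m^2\le1/n$ and $m\le\kappa K_3$, we obtain
\[
s_m^{-2}\Big\|\re\Av[U_IU_I^*]-\frac2n\mathrm{Id}-f_If_I^\top\Big\|
\le C\kappa+\frac{Cm^{2\nu}}{n\sqrt{wJ}}\le C\kappa+C\kappa^{2\nu-1/2}\le C\kappa .
\]
By \eqref{window} and the Davis--Kahan inequality \cite[Theorem 4.5.5]{Ve}, $\wh v_m$ lies within $C\kappa\le1/10$ of $v_m$ or of $-v_m$.

It remains to check the signs. For $I=I_w$, all indices are below $2w$, so $\|S_I-f_I\|\le Cs_w(\xi+\kappa)$. Also $\|\Av[\zeta'_I]\|\le C\sqrt{w/J}$ with probability at least $1-e^{-w}$. The assumption $K_3\ge\sqrt n$ gives $nJ\ge n^{2\nu-3/2}\ge n^\nu$. Hence
\[
\|\re\Av[U_I]-f_I\|\le Cs_w\big(\kappa+w^\nu/\sqrt{nJ}\big)\le C\kappa s_w,
\]
and the sign of $\wh v_w$ is correct for small $\kappa$. Finally, $\|f_{I_{m+1}}-f_{I_m}\|\le2Bm^{-\nu}$ implies $\|v_{m+1}-v_m\|\le Cw^{-1/2}$. By induction, all the following signs are correct.
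\end{proof}

\begin{proof}[Proof of Lemma \ref{lcoef}]
\emph{Aliasing.} Fix $1\le m\le n/4$ and put $\lambda=(m/n)^\nu$. For a $1/n$-periodic function $G$ and a number $d$ with $|d|\le C$, write $G\simeq d$ if
\[
\|G-d\|_\infty\le C\lambda\qquad\text{and}\qquad\Big|\int_0^1G-d\Big|\le C\lambda^2 .
\]
This relation is preserved by conjugation, by products of boundedly many factors, and by linear combinations whose coefficients are bounded in $\ell^1$. Since $r_k$ and $u$ have integral zero,
\begin{equation}\label{basic}
m^\nu(f_k+r_k)\simeq m^\nu f_k\quad(m/2\le k<n/2),\qquad e_l(u)\simeq1\quad(|l|\le m).
\end{equation}
Define
\[
\rho_m^2=(\lambda^4+n^{-2\beta})|\vphi_m|^2+\sum_{q\ne0}|\vphi_{m+qn}|^2+n^{-2\beta-1}.
\]
As $\beta\le2\nu$, we have $\lambda^4\le(m/n)^{2\beta}$, so $\sum_m\rho_m^2\le Cn^{-2\beta}$. If $G\simeq d$, expanding $G$ in the $e_{qn}$ and using the Cauchy--Schwarz inequality gives
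\begin{equation}\label{bias}
\big|\bE[e_m(\theta)G(\theta)]-d\vphi_m\big|+|\vphi_m|\,\big|\bE G(\theta)-d\big|\le C\rho_m .
\end{equation}
Below we omit the $O(e^{-cn})$ errors from Lemma \ref{lpilot}, which the last term of $\rho_m^2$ absorbs. Taking $G=e_m(u)$ and using the moment bound of that lemma proves the claim for $\wh\vphi^{\,0}_m$.

\medskip\noindent\emph{Known shapes.} Given $\theta$, the variable $\vartheta$ is independent of $(Z_k)_{k\ge2}$. Since $\sum_k|v(k)|\le\sqrt w$, \eqref{basic} gives
\begin{equation}\label{meanT}
\bE[T_m(v)\,|\,\theta]=s_m\,e_m(\theta)G(\theta),\qquad G\simeq\langle v,f\rangle/s_m .
\end{equation}
The variables $e_l(\vartheta)$ with $|l|\le2w$ have bounded fourth moments. So the signal part of $T_m(v)$ has $L^4$ norm at most $Cs_m$. Given $\vartheta$, the noise part is Gaussian with variance $\frac2n\sum_kv(k)^2|e_{m-k}(\vartheta)|^2$. By \eqref{window},
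\begin{equation}\label{momT}
\bE|T_m(v)|^4\le Cn^{-2}.
\end{equation}
Thus $\wh\vphi_m^{\,\kn}$ has bias at most $C\rho_m$ and variance at most $C/(Jns_m^2)\le Cm^{2\nu}/(Jn^{3/2})$.

\medskip\noindent\emph{Individual shapes.} We have $\bE\zeta_k^2=0$ and $\bE|\zeta_k|^2=2$. By \eqref{basic},
\[
\bE[Q_m|\theta]=s_m^2e_m(\theta)G(\theta),\qquad\bE[P_m|\theta]=s_m^2G'(\theta),\qquad
G,\,G'\simeq\|f_{I_{m/2}}\|^2/s_m^2 .
\]
Given $(\theta,\vartheta)$, the summands are independent, and $Z_k^2$ and $|Z_k|^2$ have variances at most $C/n^2$. Hence
\[
\bE|Q_m|^2+\bE P_m^2\le C(s_m^4+w/n^2)\le Cw/n^2 .
\]
Let $d=\Av\big[\|f_{I_{m/2}}\|^2\big]$, which is at least $c_*^2s_m^2$. Then
\[
|\wh\vphi_m^{\,\ind}-\vphi_m|\le\frac{|\Av[Q_m]-d\vphi_m|+|\vphi_m|\,|\Av[P_m]-d|}{c_*^2s_m^2}.
\]
By \eqref{bias}, the mean square is at most $C\rho_m^2+Cw/(Jn^2s_m^4)$, which is the stated bound.

\medskip\noindent\emph{Common shape.} The estimator is bounded, so the exceptional event of Lemma \ref{ldir} is negligible. Condition on the first half of the panel, outside that event, and put $v=\wh v_m$. Then $d=\langle v,f\rangle\ge c_*s_m/2$. We have
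\[
D_m(v)=\sum_{k,k'}v(k)v(k')Z_k\overline{Z_{k'}}\,e_{k'-k}(\vartheta)-\frac2n ,
\]
so $\bE[D_m(v)|\theta]=s_m^2G(\theta)$ with $G\simeq d^2/s_m^2$. The second factor in the definition of $D_m(v)$ also satisfies \eqref{momT}, whence $\bE|D_m(v)|^2\le C/n^2$. Moreover
\[
|\wh\vphi_m^{\,\com}-\vphi_m|\le\frac C{s_m}\big|\Av[T_m(v)]-d\vphi_m\big|
+\frac{C|\vphi_m|}{s_m^2}\big|\Av[D_m(v)]-d^2\big| .
\]
The result follows from \eqref{bias}, \eqref{meanT}, \eqref{momT} and $1/(Jn^2s_m^4)\le Cm^{4\nu}/(Jn^3)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lred}]
Let $t_0>0$ be the distance from the support of $\psi$ to the complement of $\Theta$. Let $g^\circ$ be $g$ conditioned on $[-t_0,t_0]$, and put $\tilde\psi=\psi*g^\circ$. This density is even, is supported in $\Theta$, and converges uniformly to $\psi$. Its Fourier coefficients are dominated in modulus by those of $\psi$, which decrease rapidly. So $\|\tilde\psi(1+h)\|_\beta\le\|\psi\|_\beta+C\|h\|_\beta\le L$ if $c_1$ is small. Also $\int\tilde\psi h=0$ by parity. Hence $\tilde\psi(1+h)\in\cS$.

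Replacing $g$ by $g^\circ$ changes the law of the $J'$ draws by at most $CJ'e^{-cn}$. After this replacement, keep each draw with probability $\psi(\tau)/\|\psi\|_\infty$. Given $\theta$, the draw is kept with probability $\tilde\psi(\theta)/\|\psi\|_\infty$, independently of the signs and of the noise. So a kept shift has density $\tilde\psi(1+h)$, and at least $J$ draws are kept with probability $1-o(1)$. For the first $J$ of them, put
\[
Y_i'=\sqrt{\frac2n}\sum_{l\le\bar N}\frac{\re\{X_l\,e_{-l}(i/n)\}}{2\lceil l/n\rceil},\qquad i=1,\dots,n.
\]
Given $\theta$ and $\sigma$, this vector is Gaussian. Its mean is $f^\sigma(i/n-\theta)$, apart from the harmonics above $\bar N$. By the choice of $\bar N$, these affect the law of the panel by $O(1/n)$ in total variation.

For $v\in\mathbb R^n$, the numbers $|\sum_iv_ie_l(i/n)|^2$ add up to $n\|v\|^2$ over any $n$ consecutive values of $l$. So the conditional variance of $\sum_iv_iY_i'$ is at most $\frac12\sum_{q\ge1}q^{-2}\|v\|^2\le\|v\|^2$. Adding an independent Gaussian vector with the complementary covariance produces white noise of variance one.
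\end{proof}

\begin{proof}[Proof of Lemma \ref{linfo}]
Identify $\mathbb C^{\bar N}$ with $\mathbb R^{2\bar N}$, and let $\|\cdot\|_p$ be the $L^p$ norm for the standard Gaussian measure. Put $\cE(z)(\zeta)=\exp(\langle z,\zeta\rangle-\|z\|^2/2)$. The inner product of $\cE(z)$ and $\cE(z')$ in $L^2$ is $e^{\langle z,z'\rangle}$. Split the signal into the orthogonal parts
\[
x(\theta)=\big(a_le_l(\theta)\mathbf 1_{l\le N_0}\big)_l,\qquad
y(\theta,\sigma)=\big(\sigma_la_le_l(\theta)\mathbf 1_{l>N_0}\big)_l .
\]
With respect to the product of Lebesgue measure and the Gaussian measure, the pair $(\tau,X-x(\tau))$ has under $\sP\bW$ the density
\[
p_\tau=\bE_\sP\int_0^1(1+h(\theta))\,g(\tau-\theta)\,\cE\big(x(\theta)-x(\tau)+y(\theta,\sigma)\big)\,d\theta .
\]
Define $q_\tau$ in the same way from $\sQ$.

\medskip\noindent\emph{The denominator.} We have $\sum_{l\le N_0}l^2a_l^2\le Cn$ and $\|y\|^2\le\delta(N_0)\le1$. Restricting the integral to $|\theta-\tau|\le n^{-1/2}$ shows that $q_\tau\ge c\,\bE\,\cE(z)$, for a random vector $z$ with $\|z\|\le C$. By convexity, $\|1/q_\tau\|_2\le C\,\bE\|1/\cE(z)\|_2\le C$. The Cauchy--Schwarz inequality then gives
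\[
\chi^2(\sP\bW,\sQ\bW)\le C\int_0^1\|p_\tau-q_\tau\|_4^2\,d\tau .
\]

\noindent\emph{The numerator.} The Ornstein--Uhlenbeck operator with correlation $1/\sqrt3$ maps $\cE(\sqrt3z)$ to $\cE(z)$. By Nelson's theorem \cite{Ne}, it is a contraction from $L^2$ to $L^4$. We may thus replace the $L^4$ norm by the $L^2$ norm, provided that the arguments of $\cE$ are multiplied by $\sqrt3$. Expanding the square bounds $\chi^2(\sP\bW,\sQ\bW)$ by a constant times
\begin{equation}\label{square}
(\bE_\sP-\bE_\sQ)^{\otimes2}\iint(1+h(\theta))(1+h'(\theta'))\,\Gamma(\theta-\theta')\,
e^{3\langle y(\theta,\sigma),\,y(\theta',\sigma')\rangle}\,d\theta\,d\theta' .
\end{equation}
Here $(h,\sigma)$ and $(h',\sigma')$ are the two copies of the parameter, and
\[
\Gamma(\theta-\theta')=\int_0^1g(\tau-\theta)g(\tau-\theta')\,
e^{3\langle x(\theta)-x(\tau),\,x(\theta')-x(\tau)\rangle}\,d\tau .
\]
This integral depends only on $\theta-\theta'$, and it is a symmetric positive definite kernel. So $\Gamma=\sum_k\varsigma_ke_k$ with $\varsigma_k=\varsigma_{-k}\ge0$. On the other hand,
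\[
e^{3\langle y(\theta,\sigma),\,y(\theta',\sigma')\rangle}
=\exp\Big\{\sum_{l\text{ letter}}\alpha_l\sigma_{|l|}\sigma'_{|l|}e_l(\theta-\theta')\Big\}
=\sum_\bl\pi_\bl\,\sigma_\bl\sigma'_\bl\,e_{l_1+\dots+l_r}(\theta-\theta').
\]
Inserting these two absolutely convergent expansions in \eqref{square} yields \eqref{master}.

\medskip\noindent\emph{The weights.} Taking $\theta=t$ and $\theta'=-t$, we find $\Gamma(2t)=c_n^2n\int_{-1/2}^{1/2}e^{\Phi(t,\tau)}d\tau$, where
\[
\Phi(t,\tau)=-\Lambda n(1-\cos2\pi\tau\cos2\pi t)
+6\sum_{l\le N_0}a_l^2\cos(2\pi lt)\,(\cos2\pi lt-\cos2\pi l\tau).
\]
Hence $\Gamma$ is entire. Take $t=\ii s$ with $0\le s\le1/N_0$. The first term of $\Phi$ is at most $-8\Lambda n\tau^2+C\Lambda ns^2$. The second is at most $C\sum_{l\le N_0}l^2a_l^2(\tau^2+s^2)\le C_2n(\tau^2+s^2)$, where $C_2$ depends only on $B$ and $\nu$. Choosing $\Lambda=C_2$ gives
\[
\sum_k\varsigma_k\,e^{4\pi ks}=\Gamma(2\ii s)\le C\sqrt n\,e^{Cns^2}.
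\]
For $0\le t\le\sqrt n\log n$, Markov's inequality with $s=ct/n$ proves \eqref{tail}. For larger $t$, it follows by monotonicity.
\end{proof}

\end{document}
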